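\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ROT}{\texorpdfstring{$\mathcal{R}$OT}{ROT}}
\DeclareMathOperator{\gap}{gap}
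\DeclareMathOperator{\rk}{rk}

\title{Monge Maps Across Spaces:\\ A Short Proof for Cost-Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two measures on different Euclidean spaces can be matched by optimizing jointly over a coupling and a regularized linear transform $\mM$, with ground cost $-\ip{\mM x}{y}$. Sebbouh, Cuturi and Peyr\'e showed that this problem has a Monge map, and that entropic maps converge to such a map when the limiting transform has full rank. Their existence proof rests on a measurable selection of optimal maps between fibers, and their convergence proof on regularity theory. We derive both results from two short lemmas. The first is a conditional quantile formula along a single direction in the kernel of $\mM$. The second is an inequality obtained by shifting $x$ in the dual constraint. The argument needs no smoothness, and it lets the two entropic parameters tend to zero simultaneously, at any rates.
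\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport (OT) needs a cost between source and target points, and none is given when the two live in different spaces. The Gromov--Wasserstein (GW) problem \citep{memoli} avoids the choice by comparing pairs of points within each space. Another option is to learn the cost together with the coupling \citep{alvarez}. \citet{scp} do so with the costs $-\ip{\mM x}{y}$ and a penalty $\cR(\mM)$ that can make $\mM$ sparse or of low rank. They call this linear cost-regularized OT, or linear \ROT. Their main theorem has two parts: an optimal coupling can be induced by a map (their Proposition~4.1), and in the full-rank case such a map is a limit of entropic maps (their Proposition~4.4). We give a simpler proof of both.

\textbf{Existence through fibers.}
When $\mM$ is onto, existence reduces to the theorem of \citet{brenier}, as in \citet{vayer}. The difficulty lies in rank-deficient transforms, for which \citet{scp} invoke \citet{dumont}. That proof splits both spaces by a singular value decomposition, solves a Monge problem between the projected measures, and disintegrates both marginals. It then solves a further Monge problem on each pair of matched fibers and shows that these solutions can be selected measurably. Later accounts refer to this argument \citep[Proposition~13.37]{peyre} or adapt it \citep{soubrier}. The recent existence theorem of \citet{huang} concerns a different cost, the one arising from GW with squared distances.

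\textbf{Convergence through regularity.}
For the second part, \citet{scp} combine four results: a bias bound of \citet{pnw}, a Fisher information bound \citep{chizat}, the convergence of entropic GW plans \citep{zhang}, and a stability theorem for regular Brenier maps \citep{dephilippis}. They therefore assume the density and smoothness conditions (A1--3) of \citet{pnw}. The unbalanced version of \citet{pardini} keeps these conditions.

\textbf{Contributions.}
The proof below uses none of the results just listed. Its inputs are the textbook facts recalled in \S\ref{sec:tools}.
\begin{itemize}
\item If $\mM$ has a kernel, one formula turns \emph{any} coupling into a map with the same cost (Lemma~\ref{lem:kernel}). No transport problem is solved on a base or on a fiber, and no selection theorem is needed.
\item For every $\mM$, a nearly optimal coupling makes $\mM^\top y$ nearly a function of $x$ (Lemma~\ref{lem:gap}). This settles the remaining case of existence (Theorem~\ref{thm:exist}).
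\item The same inequality gives the convergence of entropic maps (Theorem~\ref{thm:conv}). Conditions (A1--3) are replaced by absolute continuity of the source, and the iterated limit is strengthened to a joint one.
\end{itemize}

The closest earlier work is that of \citet{dumont}. The idea that mass can be rearranged for free along atomless fibers of the cost is theirs. Their general Theorem~2.1 does not ask for optimal maps on the fibers, but it still starts from a Monge map on the base. We instead start from a coupling and condition on all but one coordinate of the source, which leaves a problem on a line. The formula used there is the classical conditional quantile transform \citep{rosenblatt,knothe}, combined with the coding step from the proof of the transfer theorem \citep[Lemma~3.22 and Theorem~6.10]{kallenberg}.

Lemma~\ref{lem:gap} is a quantitative form of the usual duality proof of Brenier's theorem, and bounds of this kind are known. See \citet{linochetto} for Lipschitz maps, and \citet{cazelles} and \citet{ruan} for nonsmooth potentials. \citet{cpt} use such a bound to control entropic maps when the Brenier map is Lipschitz. Our entropy estimate is a one-sided form of the block approximation of \citet{cdps}. What we add is the short route from these devices to the theorem.

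\textbf{Notations.}
The probability measures $\alpha$ and $\beta$ have compact supports $\cX\subset\R^{d_x}$ and $\cY\subset\R^{d_y}$, both within distance $r$ of the origin. \emph{Throughout, $\alpha$ has a Lebesgue density.} We write $\Pi(\alpha,\beta)$ for the set of couplings. Maps are Borel and defined $\alpha$-almost everywhere, so a map with $T_\sharp\alpha=\beta$ can be taken to have values in $\cY$. Its coupling is $\pi_T=(\mathrm{id},T)_\sharp\alpha$. For $\mM\in\R^{d_y\times d_x}$, with operator norm $\norm{\mM}$, and for $\eta\ge0$, set $c_\mM(x,y)=-\ip{\mM x}{y}$ and
\[
\cW^\eta(\mM)=\min_{\pi\in\Pi(\alpha,\beta)}\int c_\mM\dd\pi+\eta\,\KL(\pi\|\alpha\otimes\beta),
\qquad
\gap_\mM(\pi)=\int c_\mM\dd\pi-\cW^0(\mM).
\]
The entropy term is omitted when $\eta=0$. A \emph{Monge map for $c_\mM$} is a map $T$ with $T_\sharp\alpha=\beta$ and $\gap_\mM(\pi_T)=0$.

\section{Linear \ROT{} as a Problem over Transforms}\label{sec:background}

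\subsection{Optimal transforms}

\begin{problem}[\citealp{scp}]
Let $\cR:\R^{d_y\times d_x}\to\R\cup\{+\infty\}$ be finite somewhere, and let $\varepsilon\ge0$. The linear \ROT{} problem is
\begin{equation}\label{eq:rot}
\min_{\pi\in\Pi(\alpha,\beta),\ \mM\in\R^{d_y\times d_x}}\ \int c_\mM\dd\pi+\cR(\mM)+\varepsilon\,\KL(\pi\|\alpha\otimes\beta).
\end{equation}
\end{problem}

A pair $(\pi,\mM)$ solves \eqref{eq:rot} exactly when $\mM$ minimizes $\cW^\varepsilon+\cR$ and $\pi$ attains $\cW^\varepsilon(\mM)$. We then call $\mM$ an \emph{optimal transform} at level $\varepsilon$. Since $|c_\mM-c_{\mM'}|\le r^2\norm{\mM-\mM'}$ on $\cX\times\cY$,
\begin{equation}\label{eq:lip}
|\cW^\varepsilon(\mM)-\cW^\varepsilon(\mM')|\le r^2\norm{\mM-\mM'},
\qquad
|\gap_\mM(\pi)-\gap_{\mM'}(\pi)|\le 2r^2\norm{\mM-\mM'}.
\end{equation}
Also $\cW^\varepsilon(0)=0$, so $|\cW^\varepsilon(\mM)|\le r^2\norm{\mM}$. Consequently, if $\cR$ is lower semicontinuous and \emph{superlinear}, meaning that $\cR(\mM)/\norm{\mM}\to\infty$ as $\norm{\mM}\to\infty$, then optimal transforms exist and are bounded uniformly in $\varepsilon$.

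\subsection{Classical tools}\label{sec:tools}

\textbf{Kantorovich duality.}
For a continuous cost $c$ on the compact set $\cX\times\cY$, the minimum of $\int c\dd\pi$ over $\Pi(\alpha,\beta)$ is attained. It equals $\int u\dd\alpha+\int v\dd\beta$ for some continuous $u,v$ with $u(x)+v(y)\le c(x,y)$ \citep[Chapter~1]{santambrogio}.

\textbf{Convex functions.}
A finite convex function on $\R^d$ is differentiable Lebesgue-almost everywhere \citep[Theorem~25.5]{rockafellar}.

\textbf{Quantiles.}
A real random variable has a regular conditional distribution given any random vector \citep[Theorem~6.3]{kallenberg}. If $S$ has a continuous distribution function $F$, then $F(S)$ is uniform on $(0,1)$. If $U$ is uniform on $(0,1)$ and $G$ is any distribution function, then $\min\{t:G(t)\ge U\}$ has distribution function $G$.

\section{Existence of Monge maps for linear \ROT}\label{sec:exist}

\subsection{A direction that the cost ignores}

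A coupling uses randomness to choose $y$ given $x$. If the cost ignores one coordinate of $x$, that coordinate can supply the randomness.

\begin{lemma}\label{lem:kernel}
Suppose that $\mM e=0$ for a unit vector $e$. For every $\pi\in\Pi(\alpha,\beta)$ there is a map $T$ with $T_\sharp\alpha=\beta$ and $\int c_\mM\dd\pi_T=\int c_\mM\dd\pi$.
\end{lemma}

\begin{proof}
Fix Borel maps $\iota:\cY\to\R$ and $\kappa:\R\to\R^{d_y}$ with $\kappa\circ\iota=\mathrm{id}$. For instance, let $\iota$ rescale $\cY$ into $[0,1)^{d_y}$ and interleave the binary digits of the coordinates, and let $\kappa$ undo these two steps.

Let $(X,Y)\sim\pi$ and write $X=Z+Se$ with $Z\perp e$. Let $F_z$ and $G_z$ be the conditional distribution functions of $S$ and of $\iota(Y)$ given $Z=z$. Put $Q_z(q)=\min\{t:G_z(t)\ge q\}$ for $0<q<1$, and define
\begin{equation}\label{eq:formula}
T(z+se)=\kappa\bigl(Q_z(F_z(s))\bigr).
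\end{equation}
Since $(Z,S)$ has a density $\rho$, we can take $F_z(s)=\int_{-\infty}^s\rho(z,t)\dd t\big/\int_\R\rho(z,t)\dd t$ for almost every value $z$ of $Z$. This is jointly Borel and continuous in $s$. The function $Q$ is jointly Borel too, because $Q_z(q)\le t$ if and only if $q\le G_z(t)$. So $T$ is Borel.

Given $Z=z$, the variable $F_z(S)$ is uniform on $(0,1)$, so $Q_z(F_z(S))$ has the conditional law of $\iota(Y)$. Applying $\kappa$ shows that $(Z,T(X))$ has the same law as $(Z,Y)$. Hence $T(X)\sim\beta$, and the two costs agree because $\mM X=\mM Z$.
\end{proof}

\subsection{The directions that the cost sees}

\begin{lemma}\label{lem:gap}
For every $\mM$ there are a convex Lipschitz function $\varphi:\R^{d_x}\to\R$ and a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that for all $\pi\in\Pi(\alpha,\beta)$ and $t>0$,
\begin{equation}\label{eq:gap}
\int\norm{\mM^\top y-\nabla\varphi(x)}\dd\pi(x,y)\le\frac{\gap_\mM(\pi)}{t}+\omega(t).
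\end{equation}
\end{lemma}

\begin{proof}
Take $u,v$ from Kantorovich duality for $c_\mM$. For $x\in\R^{d_x}$ and $y\in\cY$, set
\[
\varphi(x)=\max_{y'\in\cY}\,\bigl\{\ip{\mM x}{y'}+v(y')\bigr\},
\qquad
D(x,y)=\varphi(x)-\ip{\mM x}{y}-v(y)\ge0 .
\]
The function $\varphi$ is convex and $r\norm{\mM}$-Lipschitz. On $\cX$ we have $\varphi\le-u$, so $\int D\dd\pi\le\gap_\mM(\pi)$. At $\alpha$-almost every $x$, $\varphi$ is differentiable, which means that
\[
\omega_t(x)=\frac1t\max_{\norm{h}=t}\bigl|\varphi(x+h)-\varphi(x)-\ip{h}{\nabla\varphi(x)}\bigr|
\]
tends to $0$ with $t$. As $\omega_t\le2r\norm{\mM}$, dominated convergence gives $\omega(t):=\int\omega_t\dd\alpha\to0$. For $\norm{h}=t$,
\begin{align*}
0\le D(x+h,y)&=D(x,y)+\varphi(x+h)-\varphi(x)-\ip{h}{\mM^\top y}\\
&\le D(x,y)+t\,\omega_t(x)-\ip{h}{\mM^\top y-\nabla\varphi(x)}.
\end{align*}
Choose $h$ in the direction of $\mM^\top y-\nabla\varphi(x)$, divide by $t$, and integrate against $\pi$.
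\end{proof}

\subsection{The existence theorem}

The next statement contains Proposition~4.1 of \citet{scp}, together with the fixed-cost existence result that they quote to prove it. It assumes nothing about $\cR$.

\begin{theorem}\label{thm:exist}
Let $d_x\ge d_y$. Every cost $c_\mM$ has a Monge map. If $\rk\mM=d_y$, this map is unique and equals $(\mM\mM^\top)^{-1}\mM\nabla\varphi$. In particular, for every solution $(\pi^\star,\mM^\star)$ of \eqref{eq:rot} with $\varepsilon=0$, there is a map $T:\cX\to\cY$ such that $(\pi_T,\mM^\star)$ is also a solution.
\end{theorem}

\begin{proof}
Take $\pi$ with $\gap_\mM(\pi)=0$. If $\rk\mM<d_y\le d_x$, then $\mM$ has a nonzero kernel, and Lemma~\ref{lem:kernel} gives a Monge map. If $\rk\mM=d_y$, let $t\to0$ in \eqref{eq:gap}. This gives $\mM^\top y=\nabla\varphi(x)$, hence $y=(\mM\mM^\top)^{-1}\mM\nabla\varphi(x)$, for $\pi$-almost every $(x,y)$. The right-hand side does not depend on $\pi$, which proves uniqueness. For the last claim, take a Monge map for $c_{\mM^\star}$.
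\end{proof}

We call such a $T$ a \emph{Monge map for linear \ROT}. Joint optimality implies that $\mM^\star$ minimizes the objective with $\pi_T$ held fixed, so it is the transform denoted $\mM(\pi_T)$ by \citet{scp}.

\section{Convergence of entropic maps for linear \ROT}\label{sec:conv}

In this section $d_x\ge d_y$. The proofs are in Appendix~\ref{app:conv}.

\subsection{Entropic maps as conditional means}

\begin{definition}[\citealp{pnw,scp}]\label{def:ent}
For $\eta>0$, let $(f,g)$ be Sinkhorn potentials between $\mM_\sharp\alpha$ and $\beta$, that is, continuous maximizers of
\[
\int f\dd\mM_\sharp\alpha+\int g\dd\beta-\eta\iint e^{(f(z)+g(y)+\ip{z}{y})/\eta}\dd\mM_\sharp\alpha(z)\dd\beta(y).
\]
Such maximizers exist for compactly supported measures \citep{nutz}. The \emph{entropic map} is
\[
T^\eta_\mM(x)=\frac{\int y\,e^{(g(y)+\ip{\mM x}{y})/\eta}\dd\beta(y)}{\int e^{(g(y)+\ip{\mM x}{y})/\eta}\dd\beta(y)}.
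\]
We let $T^0_\mM$ denote any Monge map for $c_\mM$. Given an optimal transform $\mM_\varepsilon$ at level $\varepsilon>0$, and $\varepsilon'\ge0$, we write $T_{\varepsilon,\varepsilon'}=T^{\varepsilon'}_{\mM_\varepsilon}$.
\end{definition}

All we need to know about these maps is that they are conditional means of nearly optimal couplings.

\begin{lemma}\label{lem:ent}
\textup{(a)} For $\eta\ge0$, we have $T^\eta_\mM(x)=\mathbb{E}_\pi[Y\mid X=x]$ for some $\pi\in\Pi(\alpha,\beta)$ with $\gap_\mM(\pi)\le\cW^\eta(\mM)-\cW^0(\mM)$.

\textup{(b)} As $\eta\to0$, $\cW^\eta\to\cW^0$ uniformly on bounded sets of matrices.
\end{lemma}

\subsection{Passing to the limit}

By Jensen's inequality, \eqref{eq:gap} also controls conditional means. This yields the following statement, in which the transform and the entropic parameter vary together.

\begin{proposition}\label{prop:stab}
Let $\mM_n\to\mM$ and $\eta_n\to0$, with $\eta_n\ge0$. Then $\mM^\top T^{\eta_n}_{\mM_n}\to\mM^\top T^0_\mM$ in $L^2(\alpha)$. If $\rk\mM=d_y$, then $T^{\eta_n}_{\mM_n}\to T^0_\mM$ in $L^2(\alpha)$.
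\end{proposition}

\textbf{Full-rank limits.}
We obtain Proposition~4.4 of \citet{scp}, without (A1--3). As in their proof, $\mM^\star$ is the limit of the optimal transforms along the chosen subsequence.

\begin{theorem}\label{thm:conv}
Let $\cR$ be lower semicontinuous, and let $\mM_\varepsilon$ be an optimal transform at each level $\varepsilon>0$. All limits of maps below are in $L^2(\alpha)$.
\begin{enumerate}
\item[\textup{(i)}] If $\rk\mM_\varepsilon=d_y$, then as $\varepsilon'\to0$, $T_{\varepsilon,\varepsilon'}$ tends to $T_{\varepsilon,0}$, the unique Monge map for $c_{\mM_\varepsilon}$.
\item[\textup{(ii)}] If $\varepsilon_n\to0$ and $\mM_{\varepsilon_n}\to\mM^\star$, then $\mM^\star$ is an optimal transform at level $0$. When $\cR$ is superlinear, every sequence $\varepsilon_n\to0$ has a subsequence along which $\mM_{\varepsilon_n}$ converges.
\item[\textup{(iii)}] Suppose that the limit in \textup{(ii)} has rank $d_y$. Then $T_{0,0}:=T^0_{\mM^\star}$ is a Monge map for linear \ROT, and
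\[
\lim_{n\to\infty}\lim_{\varepsilon'\to0}T_{\varepsilon_n,\varepsilon'}=\lim_{n\to\infty}T_{\varepsilon_n,0}=T_{0,0}.
\]
Moreover, $T_{\varepsilon_n,\varepsilon_n'}\to T_{0,0}$ for every sequence $\varepsilon'_n\ge0$ tending to $0$.
\end{enumerate}
\end{theorem}

The choice $\varepsilon_n'=\varepsilon_n$ gives the population version of the one-parameter map that \citet{scp} use in their experiments. An iterated limit does not cover this case.

\textbf{Rank-deficient limits.}
Whatever the rank of $\mM^\star$, Proposition~\ref{prop:stab} shows that the component of $T_{\varepsilon_n,\varepsilon_n'}$ in the range of $\mM^\star$ converges to that of a Monge map. The entropic map as a whole need not approach a transport map. The next example also shows that the rank hypotheses must concern $\mM_\varepsilon$ and its limit. It is not enough that some optimal transform at level $0$ has full rank, even for very regular marginals.

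\begin{example}
Let $\alpha=\beta$ be uniform on $[-1,1]$, and let $\cR(m)=\frac13\max(|m|,m^2)$. By Cauchy--Schwarz, $|\int xy\dd\pi|\le\frac13$, so the objective in \eqref{eq:rot} is at least $\varepsilon\KL(\pi\|\alpha\otimes\beta)\ge0$. It vanishes at $(\alpha\otimes\beta,0)$. For $\varepsilon=0$ it also vanishes at $(\pi_{\mathrm{id}},1)$, whose transform has full rank. For $\varepsilon>0$, a solution must have $\pi=\alpha\otimes\beta$, and then $m=0$. Hence $T_{\varepsilon,\varepsilon'}\equiv0$ for all $\varepsilon,\varepsilon'>0$.
\end{example}

\section{Applications}\label{sec:applications}

\textbf{Inner-product GW.}
Let $\mathbf{C}_\pi=\int yx^\top\dd\pi$. Expanding the square shows that
\[
\iint\bigl(\ip{x}{x'}-\ip{y}{y'}\bigr)^2\dd\pi\dd\pi=\mathrm{const}-2\norm{\mathbf{C}_\pi}_F^2
\]
on $\Pi(\alpha,\beta)$. With $\cR=\frac12\norm{\cdot}_F^2$ and $\varepsilon=0$, minimizing \eqref{eq:rot} over $\mM$ leaves $-\frac12\norm{\mathbf{C}_\pi}_F^2$. The two problems thus have the same optimal couplings, and Theorem~\ref{thm:exist} recovers the existence of a Monge map for inner-product GW. \citet{dumont} also describe their map as a gradient on each fiber. Formula \eqref{eq:formula} does not give that extra structure, which is not part of the theorem of \citet{scp}.

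\textbf{Sparse and low-rank transforms.}
The regularizers studied by \citet{scp} are $\frac12\norm{\mM}_F^2$ plus a nonnegative multiple of the $\ell_1$ norm, the $\ell_{1,2}$ norm, the nuclear norm or the rank. All are lower semicontinuous and superlinear, as is $\frac12\norm{\mM}_F^2$ under a rank constraint. So solutions exist, and so does the subsequence in Theorem~\ref{thm:conv}. Note also that Lemma~\ref{lem:kernel} does not use $d_x\ge d_y$. Whenever an optimal transform discards a source feature, or more generally has rank below $d_x$, a Monge map exists for any target dimension.

\medskip
\textbf{Conclusion.}
When $d_x\ge d_y$, a transform has a kernel or is onto. In the first case, formula \eqref{eq:formula} produces a Monge map. In the second, inequality \eqref{eq:gap} produces one and also shows that entropic maps converge to it.

\begin{thebibliography}{99}

\bibitem[Alvarez-Melis et~al.(2019)]{alvarez}
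Alvarez-Melis, D., Jegelka, S., and Jaakkola, T.~S. (2019). Towards optimal transport with global invariances. In \emph{AISTATS}.

\bibitem[Brenier(1991)]{brenier}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44(4):375--417.

\bibitem[Carlier et~al.(2017)]{cdps}
Carlier, G., Duval, V., Peyr\'e, G., and Schmitzer, B. (2017). Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, 49(2):1385--1418.

\bibitem[Carlier et~al.(2023)]{cpt}
Carlier, G., Pegon, P., and Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62:116.

\bibitem[Cazelles et~al.(2026)]{cazelles}
Cazelles, E., Pauwels, E., and Portales, L. (2026). Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366.

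\bibitem[Chizat et~al.(2020)]{chizat}
Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X., and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{NeurIPS}.

\bibitem[De~Philippis(2013)]{dephilippis}
De~Philippis, G. (2013). \emph{Regularity of Optimal Transport Maps and Applications}. Edizioni della Normale.

\bibitem[Dumont et~al.(2025)]{dumont}
Dumont, T., Lacombe, T., and Vialard, F.-X. (2025). On the existence of Monge maps for the Gromov--Wasserstein problem. \emph{Found. Comput. Math.}, 25. arXiv:2210.11945.

\bibitem[Huang et~al.(2026)]{huang}
Huang, Q., Sun, L., and Yang, J. (2026). Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals. arXiv:2612.32627.

\bibitem[Kallenberg(2002)]{kallenberg}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}. Springer, second edition.

\bibitem[Knothe(1957)]{knothe}
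Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4(1):39--52.

\bibitem[Li and Nochetto(2021)]{linochetto}
Li, W. and Nochetto, R.~H. (2021). Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.}, 41(3). arXiv:2004.05299.

\bibitem[M\'emoli(2011)]{memoli}
M\'emoli, F. (2011). Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11(4):417--487.

\bibitem[Nutz(2021)]{nutz}
Nutz, M. (2021). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Pardini and Papagiannouli(2025)]{pardini}
Pardini, E. and Papagiannouli, K. (2025). Structured matching via cost-regularized unbalanced optimal transport. arXiv:2511.19075.

\bibitem[Peyr\'e(2025)]{peyre}
Peyr\'e, G. (2025). \emph{Optimal Transport for Machine Learners}. arXiv:2505.06589, revised version.

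\bibitem[Pooladian and Niles-Weed(2021)]{pnw}
Pooladian, A.-A. and Niles-Weed, J. (2021). Entropic estimation of optimal transport maps. arXiv:2109.12004.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rosenblatt(1952)]{rosenblatt}
Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23(3):470--472.

\bibitem[Ruan(2026)]{ruan}
Ruan, Y. (2026). Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577.

\bibitem[Santambrogio(2015)]{santambrogio}
Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

\bibitem[Sebbouh et~al.(2024)]{scp}
Sebbouh, O., Cuturi, M., and Peyr\'e, G. (2024). Structured transforms across spaces with cost-regularized optimal transport. In \emph{AISTATS}. arXiv:2311.05788.

\bibitem[Soubrier et~al.(2026)]{soubrier}
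Soubrier, C., Woollard, G., Warren, A., and Dao~Duc, K. (2026). Beyond Procrustes distances: a multilinear Gromov--Wasserstein distance capturing chirality. arXiv:2608.27774.

\bibitem[Vayer(2020)]{vayer}
Vayer, T. (2020). \emph{A Contribution to Optimal Transport on Incomparable Spaces}. PhD thesis, Universit\'e Bretagne Sud.

\bibitem[Zhang et~al.(2024)]{zhang}
Zhang, Z., Goldfeld, Z., Mroueh, Y., and Sriperumbudur, B.~K. (2024). Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.}, 52(4).

\end{thebibliography}

\appendix

\section{Appendix for Section \ref{sec:conv}}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:ent}}

(a) For $\eta=0$, take the coupling induced by $T^0_\mM$. For $\eta>0$, let
\[
p(x,y)=e^{(f(\mM x)+g(y)+\ip{\mM x}{y})/\eta}.
\]
The first-order conditions in $f$ and $g$ say that $\int p\dd\beta(y)=1$ for $\alpha$-almost every $x$, and that $\int p\dd\alpha(x)=1$ for $\beta$-almost every $y$. So $\pi=p\cdot(\alpha\otimes\beta)$ is a coupling, and its conditional mean is $T^\eta_\mM$. Since $\log p$ is bounded, every $\gamma\in\Pi(\alpha,\beta)$ satisfies
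\[
\int c_\mM\dd\gamma+\eta\,\KL(\gamma\|\alpha\otimes\beta)=\int f(\mM x)\dd\alpha+\int g\dd\beta+\eta\,\KL(\gamma\|\pi).
\]
Thus $\pi$ attains $\cW^\eta(\mM)$. Dropping its nonnegative entropy gives $\int c_\mM\dd\pi\le\cW^\eta(\mM)$.

(b) Fix $\delta>0$. Up to a $\beta$-null set, partition $\cY$ into Borel sets $B_1,\dots,B_K$ of positive measure and diameter at most $\delta$. Let $\pi$ attain $\cW^0(\mM)$, and resample $y$ within its cell:
\[
\pi'=\sum_{k=1}^K\pi(\,\cdot\times B_k)\otimes\beta(\,\cdot\mid B_k)\ \in\Pi(\alpha,\beta).
\]
This moves $y$ by at most $\delta$, so it changes the cost by at most $r\norm{\mM}\delta$. Since $\pi(\,\cdot\times B_k)\le\alpha$, the density of $\pi'$ with respect to $\alpha\otimes\beta$ is at most $1/\beta(B_k)$ on $\cX\times B_k$. Hence $\KL(\pi'\|\alpha\otimes\beta)\le-\sum_k\beta(B_k)\log\beta(B_k)\le\log K$, and
\[
0\le\cW^\eta(\mM)-\cW^0(\mM)\le r\norm{\mM}\delta+\eta\log K .
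\]
The number $K$ does not depend on $\mM$ or $\eta$. Let $\eta\to0$ and then $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:stab}}

Write $T_n=T^{\eta_n}_{\mM_n}$, and let $\pi_n$ be the coupling from Lemma~\ref{lem:ent}(a). By \eqref{eq:lip} and Lemma~\ref{lem:ent}(b),
\[
\gap_\mM(\pi_n)\le\cW^{\eta_n}(\mM_n)-\cW^0(\mM_n)+2r^2\norm{\mM_n-\mM}\longrightarrow0 .
\]
Let $\varphi$ and $\omega$ be given by Lemma~\ref{lem:gap} for the limit $\mM$. Applied to the coupling of $T^0_\mM$, that lemma gives $\nabla\varphi=\mM^\top T^0_\mM$ $\alpha$-almost everywhere. Applied to $\pi_n$, after Jensen's inequality, it gives
\[
\int\norm{\mM^\top(T_n-T^0_\mM)}\dd\alpha
\le\int\norm{\mM^\top y-\nabla\varphi(x)}\dd\pi_n
\le\frac{\gap_\mM(\pi_n)}{t}+\omega(t).
\]
Let $n\to\infty$ and then $t\to0$ to get convergence in $L^1(\alpha)$. The maps $T_n$ and $T^0_\mM$ are bounded by $r$, so it also holds in $L^2(\alpha)$. If $\rk\mM=d_y$, multiply by $(\mM\mM^\top)^{-1}\mM$. \qed

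\subsection{Proof of Theorem \ref{thm:conv}}

(i) Apply Proposition~\ref{prop:stab} to the constant sequence $\mM_n=\mM_\varepsilon$. Uniqueness is part of Theorem~\ref{thm:exist}.

(ii) For every matrix $\mM$,
\[
\cW^0(\mM_{\varepsilon_n})+\cR(\mM_{\varepsilon_n})
\le\cW^{\varepsilon_n}(\mM_{\varepsilon_n})+\cR(\mM_{\varepsilon_n})
\le\cW^{\varepsilon_n}(\mM)+\cR(\mM).
\]
Pass to the limit, using \eqref{eq:lip} and lower semicontinuity on the left and Lemma~\ref{lem:ent}(b) on the right. This gives $\cW^0(\mM^\star)+\cR(\mM^\star)\le\cW^0(\mM)+\cR(\mM)$. When $\cR$ is superlinear, the $\mM_\varepsilon$ are bounded (\S\ref{sec:background}), so convergent subsequences exist.

(iii) By (ii), $T^0_{\mM^\star}$ is a Monge map for linear \ROT. Proposition~\ref{prop:stab}, with $\mM_n=\mM_{\varepsilon_n}$ and $\eta_n=\varepsilon'_n$, gives $T_{\varepsilon_n,\varepsilon_n'}\to T_{0,0}$. In particular $T_{\varepsilon_n,0}\to T_{0,0}$. Having rank $d_y$ is an open condition, so (i) applies to $\mM_{\varepsilon_n}$ for all large $n$ and identifies the inner limit as $T_{\varepsilon_n,0}$. \qed

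\medskip
\textbf{Where the density is used.}
For transforms of rank $d_y$, the density of $\alpha$ serves only to make $\varphi$ differentiable $\alpha$-almost everywhere. As $\varphi(x)$ is a convex function of $\mM x$, it is enough that $\mM_\sharp\alpha$ have a density for the transforms involved. The proof therefore also applies if (A1--3) are understood as conditions on $\mM_\sharp\alpha$ and $\beta$.

\end{document}
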